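# EXACT THRESHOLDS FOR CONVEX GRAPH CLUSTERING UNDER SPARSE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard convex approach to graph clustering splits the adjacency matrix into a low-rank part and a sparse part, balanced by a regularization parameter $\lambda$. For the stochastic block model with constant edge probabilities, Vinayak, Oymak and Hassibi gave conditions for success and for failure. For small clusters these differ by a factor that tends to 4 as the inter-cluster density $q$ decreases. We close the gap over the whole range $1/n\le q=o(1)$, allowing outliers, many small clusters, and clusters of linear size. The successful values of $1/\lambda$ run from $(1+o(1))\max\{\kappa\sqrt{nq},\sqrt\Delta\}$ to $D$. Here $\Delta$ is the largest number of errors at a node, and $D$ is the effective density seen by the worst connected node. The constant $\kappa$ is $3\pi/8$ for small clusters and solves a finite-dimensional variational problem in general. The endpoint $D$ has no error term, and it remains exact for constant edge probabilities.

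***Index Terms***— Graph clustering, low rank plus sparse, exact thresholds, sparse random matrices.

## 1. INTRODUCTION

Many tasks in network analysis ask for groups of nodes that are densely joined to one another. A disjoint union of cliques has a low-rank adjacency matrix, and missing or extra edges perturb it sparsely. This suggests the following program [1–3], in which $A$ is the observed adjacency matrix:

$$\underset{L,S}{\text{minimize}}\ \ \|L\|_\star+\lambda\|S\|_1\qquad\text{subject to}\quad L+S=A,\quad 0\le L_{ij}\le1. \tag{1}$$

We call it Program 1. The two norms are the nuclear norm and the entrywise $\ell_1$ norm.

Vinayak, Oymak and Hassibi [1] analyzed it for clusters of sizes $n_l$ and densities $p_l$ in a background of density $q$. They introduced the minimum effective density $\mathrm{ED}_{\min}=\min_l n_l(2p_l-1)$. For constant densities and small clusters, they proved that the program fails when $\mathrm{ED}_{\min}$ is below $\sqrt{nq}$, and succeeds for a suitable $\lambda$ when it is above $4\sqrt{nq(1-q)}$.

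Our first contribution is the exact threshold when the noise is sparse, that is, when $q\to0$ at any rate with $nq\ge1$. Two obstructions compete. One comes from the bulk of the spectrum of the noise, and equals $\frac{3\pi}8\sqrt{nq}$ for small clusters. The other comes from the single node with the most errors. We show that the larger of the two is the threshold.

Our second contribution is the exact lower limit on $\lambda$, for sparse and dense noise alike. In [1] this limit is located up to a factor $1\pm\epsilon$. We identify it with a degree statistic of the observed graph.

Most guarantees for Program 1 and its relatives leave constants unspecified or unmatched [2–6]. Sharp constants are known for semidefinite programs with a bounded or logarithmic number of large communities [7–9]. For one small hidden community, the necessary and the sufficient conditions of [10] differ by constants. The work closest to ours in method is that of Potechin and Xu [11], who found the constant in the Lovász number of $G(n,1/2)$. Like them, we take a spectral function of a random matrix as a dual witness and expand it in paths. The number $8/(3\pi)$ is familiar from the energy of random graphs [12]. Our treatment of high degrees adapts the pruning of [13, 14], and rank-one multipliers with prescribed row sums appear in [8].

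Section 2 sets up the model, and Section 3 states the results. Section 4 works out examples, and Section 5 lists what is not covered. The proofs are in Sections 7 and 8.

## 2. MODEL

The node set $[n]$ contains disjoint clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K<n$. The remaining nodes are outliers. Put $\mathcal R=\bigcup_l\mathcal C_l\times\mathcal C_l$.

**Definition 1** (Stochastic Block Model). *The matrix $A$ is symmetric with unit diagonal. Its entries above the diagonal are independent. They are Bernoulli$(p_l)$ on $\mathcal C_l\times\mathcal C_l$ and Bernoulli$(q)$ outside $\mathcal R$.*

All parameters may depend on $n$. Throughout, $q\le\frac12-c_0$ and $p_l\ge\frac12+c_0$ for a constant $c_0>0$. We write "w.h.p." for "with probability tending to 1".

An *error* is a missing edge inside a cluster or an edge outside the clusters. Let $F$ be the adjacency matrix of the graph of errors, with zero diagonal, and let $\rho_{ij}=\mathbb EF_{ij}$.

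**Definition 2** (Sparse noise). *The noise is sparse if $q\to0$, $nq\ge1$, and the following hold for a fixed $m\ge0$.*

1. *For $1\le a\le m$, we have $n_a/n\to\alpha_a\in(0,1)$ and $(1-p_a)/q\to\beta_a\in[0,\infty)$. These are the large clusters.*
2. *The other clusters, called small, have $\max_{l>m}n_l=o(n)$ and satisfy one of the following:*
   - *(a) $\max_{l>m}(1-p_l)=O(q)$;*
   - *(b) $nq=\Omega(\log^2n)$ and $\max_{l>m}n_l(1-p_l)=o(nq)$.*

Condition (b) allows any constant $p_l>1/2$ in clusters of size $o(nq)$. This includes the critical size, which has order $\sqrt{nq}$.

## 3. MAIN RESULTS

Let $L^0$ be the indicator matrix of $\mathcal R$, and let $S^0=A-L^0$. Program 1 *succeeds* if $(L^0,S^0)$ is its unique optimum, and *fails* if this pair is not optimal. We need four quantities.

- For $i\in\mathcal C_l$, let $f_i$ be the number of missing edges between $i$ and $\mathcal C_l$. The *observed effective density* is
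$$D=\min_l\min_{i\in\mathcal C_l}(n_l-2f_i).$$
- $\Delta$ is the maximum degree of the error graph.
- The *bulk constant* $\kappa$ is defined as follows. Put $\alpha_0=1-\sum_{a=1}^m\alpha_a$, and let $a,b$ range over the indices in $\{0,\dots,m\}$ with positive $\alpha$. Set $\theta_{aa}=\beta_a$ for $a\ge1$, and $\theta_{ab}=1$ otherwise. A *weighting* is a real symmetric array $x$ that vanishes wherever $\theta$ does. For $y>0$, let $g_a(y)>0$ solve
$$\frac1{g_a}=y+\sum_b\alpha_b\theta_{ab}x_{ab}^2\,g_b .$$
Then
$$N(x)=\frac2\pi\sum_a\alpha_a\int_0^\infty\big(1-yg_a(y)\big)\,dy,\qquad \kappa=\max_{x\ne0}\frac{\sum_{a,b}\alpha_a\alpha_b\theta_{ab}x_{ab}}{N(x)}. \tag{2}$$
If there are no large clusters, then $\kappa=3\pi/8$.
- The *threshold* is $\tau=\max\{\kappa\sqrt{nq},\sqrt\Delta\}$.

**Theorem 1.** *Suppose the noise is sparse, and fix $\epsilon>0$. W.h.p.:*

1. *If $D\le(1-\epsilon)\tau$, Program 1 fails for every $\lambda>0$.*
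2. *If $D\ge(1+\epsilon)\tau$, Program 1 succeeds for $1/\lambda=(1+\epsilon/2)\tau$.*

*If $nq/\log^2n\to\infty$, both statements also hold with $\mathrm{ED}_{\min}$ in place of $D$.*

Theorem 1 follows from a description of all the values of $\lambda$ that work.

**Theorem 2.** *Suppose the noise is sparse, and fix $\epsilon>0$. W.h.p., simultaneously for all $\lambda>0$:*

1. *If $1/\lambda\le(1-\epsilon)\tau$ or $1/\lambda>D$, Program 1 fails.*
2. *If $(1+\epsilon)\tau\le1/\lambda<D$, Program 1 succeeds.*

The endpoint $D$ does not depend on sparsity. Put $d=\max_i\sum_j\rho_{ij}/(1-\rho_{ij})$.

**Theorem 3.** *Consider any model as in Definition 1, and fix $\epsilon>0$.*

1. *If $1/\lambda<\sqrt\Delta$ or $1/\lambda>D$, Program 1 fails. This holds for every graph.*
2. *W.h.p., Program 1 succeeds for all $\lambda$ with $(2+\epsilon)\sqrt d+\epsilon\log n\le1/\lambda<D$.*

### 3.1. Comparison with the Earlier Bounds

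The thresholds proved in [1], for constant densities, are
$$\Lambda_{\rm fail}^{-1}=\sqrt{q\Big(n-\sum_l\frac{n_l^2}n\Big)},\qquad\Lambda_{\rm succ}^{-1}=4\sqrt{q(1-q)n}+4\max_l\sqrt{\big(q(1-q)+p_l(1-p_l)\big)n_l}.$$
Since $\rho/(1-\rho)<4\rho(1-\rho)$ for $0<\rho<1/2$, we have $2\sqrt d<\Lambda_{\rm succ}^{-1}$. Since $\Delta$ is at least the average error degree, $\sqrt\Delta\ge(1-o(1))\Lambda_{\rm fail}^{-1}$ w.h.p. So the regions of success and failure in Theorem 3 contain those of [1].

For constant densities, the remaining gap $2\sqrt{d/\Delta}$ is w.h.p. at most $2\sqrt2$, whatever the cluster sizes. The gap in [1] is $4\sqrt{1-q}$ for small clusters and is unbounded in general. For sparse noise, Theorem 2 reduces the gap to $1+o(1)$.

## 4. EXAMPLES

**Small clusters.** Let $m=0$ and $nq\gg\log^2n$. Then $\Delta\sim nq$, so the transition occurs at
$$\mathrm{ED}_{\min}=\tfrac{3\pi}8\sqrt{nq}\approx1.178\sqrt{nq}.$$

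**A change of obstruction.** Let $m=0$ and $nq=b\log n$, and assume (a). The usual maximum degree estimate gives $\Delta\sim u\,nq$, where $u>1$ solves $b(u\log u-u+1)=1$. The two terms in $\tau$ agree when $u=9\pi^2/64$, that is, at $b\approx14.9$. For smaller $b$, a single node sets the threshold.

**Large clusters.** Suppose $m$ equal clusters with a common $\beta$ cover the graph. The function $N$ is convex (Section 7), so the maximum in (2) is attained at a weighting invariant under permutations of the clusters. For such a weighting, $N(x)=\frac8{3\pi}(\sum_b\alpha_b\theta_{ab}x_{ab}^2)^{1/2}$. Cauchy–Schwarz then gives
$$\kappa=\tfrac{3\pi}8\sqrt{(m-1+\beta)/m}.$$
For two cliques and $nq\gg\log n$, this gives $\tau\approx0.833\sqrt{nq}$. Adding one outlier raises $\tau$ to $(1+o(1))\sqrt{nq}$.

**Constant densities.** Take a fixed number of clusters of size $k\to\infty$ and constant density $p<1$. The usual minimum degree estimate gives
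$$D=\mathrm{ED}_{\min}-(1+o(1))\sqrt{8p(1-p)k\log k}.$$
Theorem 3 thus supplies the second-order term in the condition $\mathrm{ED}_{\min}>1/\lambda$ of [1].

## 5. DISCUSSION AND CONCLUSION

We have determined the range of $\lambda$ for which Program 1 recovers the clusters under sparse noise. For constant $q$, our results give one endpoint exactly and the other only within a constant factor. Theorem 2 also excludes clusters of size $o(n)$ with $n_l(1-p_l)$ of order $nq$ or more. Unlike [1], we have not tracked the rate at which the probabilities tend to 1.

## 7. PROOFS FOR SUCCESS

We first show that any matrix of small spectral norm that is entrywise close to the noise yields a dual certificate. We then construct such a matrix with norm $(1+o(1))\tau$.

**Notation:** Put $t=1/\lambda$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. The constants $c,C>0$ do not depend on $n$. Let $\Pi=\sum_ln_l^{-1}\mathbb 1_{\mathcal C_l}\mathbb 1_{\mathcal C_l}^T$ and $P=I-\Pi$. Let $s_{ij}=-1$ on $\mathcal R$ and $s_{ij}=1$ elsewhere. The centered noise matrix is
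$$Y_{ij}=s_{ij}\frac{F_{ij}-\rho_{ij}}{1-\rho_{ij}}.$$
Its entries have variance $\rho_{ij}/(1-\rho_{ij})$. Moreover, $s_{ij}Y_{ij}$ equals 1 at errors and lies in $[-1+2c_0,0]$ elsewhere.

Under sparse noise, let $V_a=\mathcal C_a$ for $1\le a\le m$, and let $V_0$ contain all other nodes. A node of $V_a$ has *type* $a$. We regard a weighting as a block-constant matrix.

We use the following known results.

**(F1)** [15, Section 4] Let $X$ be a symmetric $n\times n$ matrix with independent centered entries bounded by 1, whose variances sum to at most $v$ in each row. Then $\mathbb P(\|X\|\ge(2+\epsilon)\sqrt v+u)\le ne^{-c_\epsilon u^2}$.

**(F2)** [16, Theorem 2.1] Let $G$ be the adjacency matrix of a graph with independent edges, and let $d_0=n\max_{i,j}\mathbb EG_{ij}$. With probability at least $1-1/n$, the following holds. If $G'$ is obtained by deleting the edges at any set of at most $10n/d_0$ nodes, and $G'$ has maximum degree $d'$, then $\|G'-\mathbb EG\|\le C(\sqrt{d_0}+\sqrt{d'})$.

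**(F3)** [17, Chapters 3 and 7] Let $f$ be a convex 1-Lipschitz function of independent variables in $[-1,1]$. Then $\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu^2}$. Also $\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|_2^2$, where $\nabla f$ is a subgradient.

**(F4)** [18, Theorem 2.1] Let $X\in\mathbb R^{n\times n}$ have independent columns $X_j$ with $\mathbb E\langle u,X_j\rangle^8\le b^8$ for all unit vectors $u$. Then $\|X\|\le C(\max_j\|X_j\|_2+b\sqrt n)$ with probability $1-O(n^{-1/2})$.

**(F5)** [19, 20] The positive solution $g_a$ in Section 3 is unique, and $g_a(y)=\int\frac y{y^2+u^2}\,d\mu_a(u)$. Here $\mu_a$ is a symmetric probability measure supported in $[-C\|x\|_\infty,C\|x\|_\infty]$. Its moments satisfy
$$\mu_a^{(k+1)}=\sum_b\alpha_b\theta_{ab}x_{ab}^2\,\Gamma_{ab}^{(k)},\qquad\Gamma^{(k)}_{ab}:=\sum_{j=0}^{k-1}\mu_a^{(j)}\mu_b^{(k-1-j)}. \tag{3}$$
Consider a symmetric matrix with blocks of sizes $(\alpha_a+o(1))n$ and independent centered entries of variance $(\theta_{ab}x_{ab}^2+o(1))/n$. If the entries are Gaussian or uniformly $o(1)$, its spectral distribution converges in probability to $\sum_a\alpha_a\mu_a$.

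It follows that $N(x)=\sum_a\alpha_a\int|u|\,d\mu_a$, and that this is the limit of the nuclear norm of that matrix divided by $n$. In particular, $N$ is convex and homogeneous. Hölder's inequality with the second and fourth moments gives $N(x)\ge c\|x\|_\infty$. Hence $0<\kappa<\infty$. With a single type, the measure is a semicircle law and $N(x)=8|x|/(3\pi)$.

### 7.1. Conditions for Success

**Lemma 1.** *The pair $(L^0,S^0)$ is optimal if and only if some $W$ satisfies $W=PWP$, $\|W\|\le t$, and*
$$s_{ij}W_{ij}\ge2|S^0_{ij}|-1+t\Pi_{ij}\quad\text{for all }i,j. \tag{4}$$
*If all the inequalities (4) are strict, the optimum is unique.*

*Proof.* On the feasible set, $t$ times the objective equals $t\|L\|_\star-\langle2A-J,L\rangle$ plus a constant. Its subgradients at $L^0$ are the matrices $t\Pi+W-(2A-J)$ with $W=PWP$ and $\|W\|\le t$. The feasible directions $E$ are those with $s\circ E\ge0$. Since $2A-J=s\circ(2|S^0|-J)$, condition (4) says that a subgradient has nonnegative inner product with every feasible direction. If (4) is strict, this inner product is positive for $E\ne0$. ∎

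### 7.2. Building the Dual Certificate

**Lemma 2.** *Let $t_0\to\infty$ with $nq=O(t_0^2)$. Assume that $t_0=\Omega(\log n)$ or $\max\rho_{ij}\le n^{-1/2}$. For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, w.h.p., the following holds for all $t$ with $t_0\le t<D$. If some $Z$ satisfies $\|Z-Y\|_\infty\le\delta$ and $\|Z\|\le(1-\epsilon)t$, then Program 1 succeeds.*

*Proof.* We may assume that every $n_l>t_0$, since otherwise $D\le t_0$. We claim that the following hold w.h.p. for all clusters. Here $k=n_l$, and $\bar f$ and $f_{\max}$ are the mean and the maximum of $f_i$ over $\mathcal C_l$.

1. The average of $Y_{ij}$ over $j\in\mathcal C_l$ is uniformly $o(1)$ for $i\notin\mathcal C_l$. For $i\in\mathcal C_l$, its absolute value is at most $C\sqrt{t_0/k}+o(1)$.
2. The block of $Y$ on $\mathcal C_l\times\mathcal C_l$ has norm at most $C\sqrt k$.
3. Either $\bar f\le C\sqrt k$ or $f_{\max}-\bar f\ge k^{1/8}$.

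For property 1, first suppose the relevant error probability is at most $n^{-1/2}$. For fixed $\eta>0$, the chance of at least $\eta k$ errors among $k$ pairs is then at most $2^kn^{-\eta k/2}\le n^{-3}$. In the remaining cases, Hoeffding's inequality bounds the average by $C\sqrt{(\log n)/k}$. This suffices outside the cluster, because $q>n^{-1/2}$ forces $k\ge cn^{1/4}$. It suffices inside the cluster, because then $t_0=\Omega(\log n)$.

For properties 2 and 3, if $\max\rho_{ij}\le n^{-1/2}$, then w.h.p. each cluster with $k\le\log n$ contains at most two errors, and both properties hold for it. So we may assume $k\ge c\log n$. Property 2 then follows from (F1). If $1-p_l\le k^{-1/2}$, property 2 implies $\bar f\le C\sqrt k$.

Suppose instead that $1-p_l>k^{-1/2}$ and $f_{\max}-\bar f<k^{1/8}$. By Markov's inequality, three quarters of the $f_i$ are within $4k^{1/8}$ of $f_{\max}$. So at least $k/5$ nodes in a fixed half of the cluster have $f_i$ in a common interval of that length. Given the errors inside that half, its $f_i$ are independent with point masses $O(k^{-1/4})$. The event therefore has probability at most $k2^k(Ck^{-1/8})^{k/5}\le n^{-2}$. This proves the claim.

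*The candidate.* Put $\gamma=\min\{\epsilon/2,c_0\}$ and $W_0=(1+\gamma)PZP$. Then $\|W_0\|\le(1-\epsilon/2)t$. Call a cluster *short* if $n_l\le t/\sqrt\delta$. Outside the diagonal blocks of short clusters, property 1 gives
$$|(PZP-Y)_{ij}|\le4\delta+C\delta^{1/4}+o(1),\qquad t\Pi_{ij}\le\sqrt\delta .$$
Now $(1+\gamma)s_{ij}Y_{ij}$ equals $1+\gamma$ at errors and is at least $-1+c_0$ elsewhere. For small $\delta$, the matrix $W_0$ therefore satisfies (4) strictly at these entries, except on the diagonal at outliers, where $S^0_{ii}=1$. Adding 2 to those diagonal entries repairs them.

*Correcting the short clusters.* On the block of a short cluster of size $k$, define
$$M=(1-t/k)J-2F,\qquad r=M\mathbb 1,\qquad W_l=M-\frac{rr^T}{k\bar r},$$
where $\bar r$ is the mean of $r$. We have $r_i=k-2f_i-t>0$, because $t<D$. Hence $W_l<M$ entrywise, which is the strict form of (4). Also $W_l\mathbb 1=0$, so
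$$W_l=-2PFP-\frac{yy^T}{k\bar r},\qquad y_i=r_i-\bar r=2(\bar f-f_i).$$

By property 2, on this block $\|PFP\|\le C\sqrt k$ and $\|y\|_2^2\le Ck^2$. Summing $(y_i+\bar r)(2\bar f-y_i)\ge0$ over $i$ gives $\|y\|_2^2\le2\bar f\,k\bar r$. Positivity of $r$ gives $\bar r>2(f_{\max}-\bar f)$. In either case of property 3, we obtain $\|W_l\|=O(k^{7/8})$.

Replace each short diagonal block of $W_0$ by $W_l$. The block removed has zero row and column sums, and its norm is at most $2(C\sqrt k+\delta k)$. All our changes are block diagonal and preserve $W=PWP$. Their total norm is at most $2\sqrt\delta\,t+o(t)$, which is below $\epsilon t/2$ for small $\delta$. Lemma 1 finishes the proof. ∎

### 7.3. Choosing Weights and Polynomials

Put $w_{ab}=\alpha_a\alpha_b\theta_{ab}$. For a weighting $x$ and an odd polynomial $\phi(u)=\sum_k\phi_ku^k$, define
$$z_{ab}(x,\phi)=x_{ab}\sum_k\phi_k\Gamma^{(k)}_{ab}.$$
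Section 7.4 shows that applying $\phi$ to the weighted noise essentially multiplies its $(a,b)$ block by $z_{ab}$. The next lemma makes all these multipliers close to $1/\kappa$.

**Lemma 3.** *Let $[-R,R]$ contain the supports of all the $\mu_a$ whenever $\|x\|_\infty\le1$, and let $\delta>0$. There are finitely many weightings $x^\nu$ with $\|x^\nu\|_\infty\le1$, odd polynomials $\phi^\nu$ bounded by 1 on $[-R,R]$, and convex coefficients $c_\nu$, such that*
$$\Big|\kappa\sum_\nu c_\nu z_{ab}(x^\nu,\phi^\nu)-1\Big|\le\delta\qquad\text{whenever }\theta_{ab}>0.$$

*Proof.* Otherwise the constant array $1/\kappa$ lies outside the closed convex hull of the admissible arrays $z$. By separation, there is a weighting $x$ with $\|x\|_\infty=1$ such that
$$\sup_z\sum_{a,b}w_{ab}x_{ab}z_{ab}<\frac1\kappa\sum_{a,b}w_{ab}x_{ab}\le N(x).$$
On the other hand, (3) gives
$$\sum_{a,b}w_{ab}x_{ab}z_{ab}(x,\phi)=\sum_a\alpha_a\int u\phi(u)\,d\mu_a(u).$$
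Let admissible polynomials $\phi$ tend pointwise to the sign function on $[-R,R]$. The right side tends to $N(x)$, a contradiction. ∎

The set $V_0$ can be nonempty even when $\alpha_0=0$. We handle this case by giving it a small positive proportion.

**Lemma 4.** *Suppose $\alpha_0=0$. Let $\kappa_\zeta$ be the constant (2) with $\alpha_0$ replaced by $\zeta>0$ and the other $\alpha_a$ unchanged. Then $\limsup_{\zeta\to0}\kappa_\zeta\le\max\{\kappa,1\}$.*

*Proof.* Let $H$ be the Gaussian matrix of (F5), now of order $(1+\zeta)n$, so that $\|H\|_\star/n\to N_\zeta(x)$. Split it into blocks $H_{00},H_{01},H_{11}$, where the index 1 collects all large clusters. Let $x'$ be the restriction of $x$ to the large clusters, and put $r^2=\sum_{a\ge1}\alpha_ax_{0a}^2$.

Let $Q$ project onto $\ker H_{01}$. Pair $H$ with the symmetric matrix whose blocks are 0, the polar factor of $H_{01}$, and $\operatorname{sign}(QH_{11}Q)$. That matrix has norm at most 1, so
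$$\|H\|_\star\ge2\|H_{01}\|_\star+\|QH_{11}Q\|_\star .$$
Apply the usual bound on the least singular value of a Gaussian matrix to each block of $H_{01}$. It shows that all $\zeta n$ singular values of $H_{01}$ are w.h.p. at least $(1-C\sqrt\zeta)r$. The matrix $H_{11}-QH_{11}Q$ has rank at most $2\zeta n$, and w.h.p. its norm is at most $CN(x')$. Therefore
$$N_\zeta(x)\ge(1-C\sqrt\zeta)\big(2\zeta r+N(x')\big).$$
Also $N_\zeta(x)\ge c\zeta^{3/2}|x_{00}|$, because $\|H\|_\star\ge\|H_{00}\|_\star$. The numerator in (2) is at most $\zeta^2|x_{00}|+2\zeta r+\kappa N(x')$, and the lemma follows. ∎

### 7.4. Approximating the Noise

**Theorem 4.** *Suppose the noise is sparse, and fix $\epsilon,\delta>0$. W.h.p. there is a matrix $Z$ with $\|Z-Y\|_\infty\le\delta$ and $\|Z\|\le(1+\epsilon)\tau$.*

Since $\epsilon$ and $\delta$ are arbitrary, we may lose constant factors in them. It is enough to prove the claim along a further subsequence of any subsequence. We may therefore assume that, in each case distinction below, the same case occurs for all $n$.

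#### 7.4.1. Reductions

*The scale.* Let $\sigma^2$ be the least number at least $nq$ with
$$\sigma^2\log\frac{e\sigma^2}{nq}\ge c_1\log n, \tag{5}$$
where $c_1>0$ is a small constant. Then $\sigma\to\infty$ and $\sigma^2\le\max\{nq,c_1\log n\}$.

Suppose $\sigma^2>nq$, so that (5) is an equality. Choose two disjoint sets of at least $cn$ nodes such that no cluster meets both. Put $k=\lceil(\kappa+1)^2\sigma^2\rceil$. Independently, each node of the first set has $k$ errors into the second with probability at least $(cnq/k)^ke^{-2nq}\ge n^{-Cc_1}$. For small $c_1$, this gives $\Delta\ge k$ w.h.p. Thus, whether or not $\sigma^2>nq$,
$$\tau\ge\kappa\sigma\quad\text{w.h.p.} \tag{6}$$

If $V_0\ne\emptyset$, then also $\tau\ge(1-o(1))\sigma$ w.h.p. Indeed, when $\sigma^2=nq$, a fixed node of $V_0$ has at least $(1-o(1))nq$ errors. So if $\alpha_0=0$ and $V_0\ne\emptyset$, Lemma 4 lets us replace $\alpha_0$ by a small $\zeta$ and $\kappa$ by $\kappa_\zeta$. We do so for the rest of Section 7.4. In all cases, it now suffices to achieve
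$$\|Z\|\le(1+\epsilon)\max\{\kappa\sigma,\sqrt\Delta\}.$$

*Small clusters.* If $nq=\Omega(\log^2n)$, then (a) implies (b). In this case we redraw the errors inside small clusters with probability $q$ and sign $+1$. By (F1), this changes $Y$ by a matrix of norm $o(\sigma)$, which we absorb into $Z$. The construction will not involve $\Delta$ in this case.

If $nq=o(\log^2n)$, then (a) holds and we change nothing. In both cases,
$$\max\rho_{ij}=O(q),\qquad\sum_{j\in V_b}\rho_{ij}\le(\alpha_b\theta_{ab}+o(1))nq\quad(i\in V_a). \tag{7}$$

Fix $R$ large in terms of the constants in (7). Take $x^\nu,\phi^\nu,c_\nu$ from Lemma 3, and let $k_0$ bound the degrees of the $\phi^\nu$.

#### 7.4.2. The case $nq\le n^{1/(10k_0)}$

*Hubs.* Fix a small $\gamma\in(0,1)$, and put $\Delta_{ab}=\lfloor(\alpha_b\theta_{ab}+\gamma)\sigma^2\rfloor$. A node of type $a$ is a *hub* if, for some $b$, it has more than $\Delta_{ab}$ errors into $V_b$. By Chernoff's bound, (5) and (7), the chance of at least $(\alpha_b\theta_{ab}+\gamma/2)\sigma^2$ such errors is at most
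$$\exp\Big(-c\sigma^2\log\frac{e\sigma^2}{nq}\Big)\le\min\{n^{-c'},e^{-cnq}\}.$$
If $nq=\Omega(\log^2n)$, there are w.h.p. no hubs. Otherwise there are w.h.p. at most $n^{1-c'/2}$.

In the latter case, for a large constant $h_0$, w.h.p. no node has $h_0$ hubs within distance 2 in the error graph. To see this, note that such hubs lie in a tree on at most $2h_0+1$ nodes. Their errors to nodes outside the tree are independent. The expected number of such trees is at most $Cn(nq)^{2h_0}n^{-c'h_0}=o(1)$.

W.h.p., the cycles of length at most $2k_0+2$ are node-disjoint. Two such cycles that meet would contain a subgraph with $v\le4k_0+4$ nodes and $v+1$ edges. The expected number of these subgraphs is $O((nq)^{4k_0+5}/n)=o(1)$.

*Pruning.* Delete from the error graph, in this order:

1. the edges of these short cycles;
2. the edges joining two hubs;
3. the edges from hubs to any non-hub that still has two or more hub neighbors.

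The deleted graph has bounded degree, because after the first step two hubs have at most one common neighbor. What remains is a *core* graph on the non-hubs, together with disjoint stars centered at the hubs. Each star has at least $\gamma\sigma^2-O(1)$ leaves. No core node is adjacent to two leaves of one star. Accordingly, write
$$s\circ F=S_{\rm core}+S_{\rm star}+S_{\rm del},\qquad\|S_{\rm del}\|=O(1).$$

*The core.* View the core as a graph on $[n]$ in which the hubs are isolated. Attach infinite trees, with positive signs, so that every node of type $a$ has exactly $\Delta_{ab}$ neighbors of type $b$. The girth still exceeds $2k_0+2$.

Fix one pair $(x,\phi)=(x^\nu,\phi^\nu)$. Let $H$ be the signed adjacency operator of the extended graph, with edge weights $x_{ab}/\sigma$. Put
$$H'=H-\sigma^{-1}x\circ s\circ\rho,$$
where the last term is supported on $[n]\times[n]$.

We claim that $\|H'\|\le R$ w.h.p. For the original edges, apply (F2) to each pair of types and each sign, deleting the edges at hubs. The other deleted edges contribute $O(1/\sigma)$. The added edges form a forest of degree $O(\sigma^2)$, whose adjacency operator has norm $O(\sigma)$. For large $n$, the resulting bound does not depend on $\gamma$ or $k_0$, so $R$ could indeed be fixed beforehand. Consequently $\|\phi(H')\|\le1$.

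We next compute entries. Both $H$ and $H'$ have absolute row sums $O(\sigma)$, and $\|H-H'\|_\infty=O(q/\sigma)$. Telescoping gives
$$\sigma\|\phi(H)-\phi(H')\|_\infty=O(q\sigma^{k_0})=o(1).$$
For $k\le k_0$, the walks of length $k$ from a node stay inside a tree. Let $i$ and $j$ have types $a$ and $b$.

- Splitting a closed walk at its first return gives the recursion (3), with $\alpha_b\theta_{ab}+\gamma+o(1)$ in place of $\alpha_b\theta_{ab}$. So $(H^k)_{ii}=\mu_a^{(k)}+O(\gamma)+o(1)$, also when one branch at $i$ is removed. For odd $k$, this entry is exactly zero.
- If $i$ and $j$ are adjacent, split the walk at its last visit to $i$. This gives $(H^k)_{ij}=H_{ij}\big(\Gamma_{ab}^{(k)}+O(\gamma)+o(1)\big)$.
- If their distance is $\ell\ge2$, there are $O(\sigma^{k-\ell})$ walks between them. So $(H^k)_{ij}=O(\sigma^{-2})$.

Hence, on $[n]\times[n]$,
$$\|\sigma\phi(H')-z(x,\phi)\circ S_{\rm core}\|_\infty=O(\gamma)+o(1).$$

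Form $\kappa\sigma\sum_\nu c_\nu\phi^\nu(H'_\nu)$. On each block with $\theta_{aa}=0$, add the corresponding block of $S_{\rm core}-s\circ\rho$. By (F2), these blocks have norm $O(\sqrt\gamma\,\sigma)$. Keep only the rows and columns of the non-hubs in $[n]$, and call the result $Z_0$. For small $\gamma$, Lemma 3 gives
$$\|Z_0\|\le(1+\epsilon/2)\kappa\sigma,\qquad\|Z_0-S_{\rm core}\|_\infty\le2\delta .$$

*The stars.* If hub $h$ has $k_h$ leaves, then
$$S_{\rm star}=\sum_h\sqrt{k_h}\,(e_hu_h^T+u_he_h^T),$$
where $u_h$ has entries $\pm k_h^{-1/2}$ on those leaves. The vectors $e_h,u_h$ are orthonormal. Put $Q=\sum_hu_hu_h^T$ and
$$Z=(I-Q)Z_0(I-Q)+S_{\rm star}+S_{\rm del}.$$
The first two terms act on orthogonal subspaces. Therefore $\|Z\|\le\max\{\|Z_0\|,\sqrt\Delta\}+O(1)$.

The absolute row sums of $Q$ are at most 1. A core node is adjacent to at most one leaf of each star, so $\|QS_{\rm core}\|_\infty\le\max_h1/k_h=o(1)$. It follows that $\|Z-s\circ F\|_\infty\le8\delta+o(1)$. Since $\|Y-s\circ F\|_\infty=O(q)$, this case is complete.

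#### 7.4.3. The case $nq>n^{1/(10k_0)}$

Here $\sigma^2=nq$. After the redrawing, the law of $Y_{ij}$ for $i\ne j$ depends only on the types of $i$ and $j$. If $\alpha_0$ was replaced by $\zeta$, we add $\lfloor\zeta n\rfloor$ new outliers and discard them at the end.

Define the norm
$$[\![X]\!]=\inf_{X'}\big(\|X'\|/\sigma+\|X-X'\|_\infty\big).$$
Call $X$ *negligible* if $[\![X]\!]\to0$ in probability.

**Lemma 5.** *Fix a connected graph with one or two roots, and assign distinct nodes to the roots. Let $T=\sum\prod_e\xi_e(Y_e)$, where the sum runs over injective extensions of this assignment, with each vertex restricted to a prescribed set of nodes. Suppose each factor is bounded and $\mathbb E|\xi_e(Y_e)|=O(q)$. Let $v_1$ count the non-root vertices that meet an edge with a centered factor, and let $v_2$ count the other non-root vertices. Then, for each integer $r\ge1$,*
$$(\mathbb ET^{2r})^{1/2r}\le C_r\,\sigma^{v_1+2v_2}.$$

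*Proof.* Expand $T^{2r}$ as a sum over $2r$ assignments. A term has mean zero unless every pair of nodes carrying a centered factor also occurs in another assignment. So a contributing term uses $v\le r(v_1+2v_2)$ distinct non-root nodes. By connectivity it uses at least $v$ distinct pairs, and its mean is $O(q^v)$. There are $O(n^v)$ such terms, and $nq=\sigma^2\ge1$. ∎

Since $\sigma$ is at least a fixed power of $n$, we may take $r$ large and use a union bound. W.h.p., $|T|\le\sigma^{v_1+2v_2+1/2}$ for all choices of the roots.

**Lemma 6.** *Fix $\ell\ge2$ and a sequence of $\ell+1$ types. Let $\Xi_{ij}$ be the sum of $\prod_eY_e$ over the self-avoiding paths from $i$ to $j$ with these types. Then $\sigma^{1-\ell}\Xi$ is negligible.*

*Proof.* Color the nodes independently and uniformly with $0,\dots,\ell$. Let $I_u$ contain the nodes of color $u$ that have the $u$-th prescribed type. Let $Y_u$ be the restriction of $Y$ to $I_{u-1}\times I_u$. Then
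$$\Xi=(\ell+1)^{\ell+1}\,\mathbb E_{\rm color}[Y_1\cdots Y_\ell].$$
By convexity, it suffices to show that $G=\sigma^{1-\ell}Y_1\cdots Y_\ell$ satisfies $\mathbb E[\![G]\!]\to0$, uniformly over colorings. We have $[\![G]\!]\le(\|Y\|/\sigma)^\ell$, which is bounded in $L^2$ by (F1). So uniform convergence in probability is enough.

Write $G=MY_\ell$, where $M$ is independent of $Y_\ell$. By (F1) and Lemma 5, w.h.p. $\|M\|\le C$ and $\|M\|_\infty\le\sigma^{-1/2}$. Condition on such an $M$. The columns of $G$ are now independent. Each has the form $My$, where $y$ has independent centered entries in $[-1,1]$ with variance $O(q)$.

Fix $\eta>0$. For large $n$, Bernstein's inequality gives
$$\mathbb P(|(My)_i|\ge\eta)\le2\exp\Big(-\frac c{q+\sigma^{-1/2}}\Big)\le q^{16}. \tag{8}$$
Let $\psi(u)=(u-\eta)_+-(-u-\eta)_+$ act entrywise, so that $\|G-\psi(G)\|_\infty\le\eta$. By (8) and Cauchy–Schwarz, $\mathbb E\psi((My)_i)^2\le Cq^8$. In particular, $\|\mathbb E\psi(G)\|_\infty=O(q^4)$.

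We bound $\psi(G)-\mathbb E\psi(G)$ using (F4). For a vector $u\ge0$ with $\|u\|_2\le1$, the function
$$f(y)=\sum_iu_i\big(\pm(My)_i-\eta\big)_+$$
is convex and $C$-Lipschitz. By (8), $\mathbb E\|\nabla f\|_2^2\le Cq^{16}$. So (F3) gives
$$\mathbb E|f-\mathbb Ef|^8\le(\operatorname{Var}f)^{1/2}\big(\mathbb E|f-\mathbb Ef|^{14}\big)^{1/2}\le Cq^8 .$$
For any unit vector $u$, the quantity $\langle u,\psi(My)\rangle$ is a signed sum of four such functions. Thus (F4) applies with $b=Cq$.

Finally, $\|\psi(My)\|_2$ is the distance from $My$ to a cube, so it is convex and $C$-Lipschitz in $y$. By (F3), all the column norms are w.h.p. $O(q\sqrt n+\sqrt{\log n})$. Therefore
$$\|\psi(G)-\mathbb E\psi(G)\|=O\big(q\sqrt n+\sqrt{\log n}\big)=o(\sigma).$$
So $[\![G]\!]\le\eta+o(1)$ w.h.p., and $\eta$ was arbitrary. ∎

**Lemma 7.** *Let $H=x\circ Y/\sigma$. For each odd $k$, the matrix $\sigma H^k-x\circ\Gamma^{(k)}\circ Y$ is negligible.*

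*Proof.* Group the walks of length $k$ from $i$ to $j$ by their pattern of repeated nodes and by their types. Each group contributes a constant times $\sigma^{1-k}T$ to $\sigma(H^k)_{ij}$. Here $T$ is as in Lemma 5, with roots $i,j$, and we count as centered the factors of the edges traversed once. Charge each vertex other than $i$ to the edge by which the walk first reaches it. For a vertex counted by $v_2$, this edge is traversed at least twice.

If $i=j$, the walk contains an odd cycle, and hence an uncharged edge. So $v_1+2v_2\le k-1$. The diagonal of $\sigma H^k$ then has norm $O(\sigma^{1/2})$ w.h.p., and is negligible.

If $i\ne j$, one edge is charged to $j$, so again $v_1+2v_2\le k-1$. Groups with strict inequality contribute $O(\sigma^{-1/2})$ to every entry. Equality forces the walk to span a tree and to use each edge at most twice. Such a walk consists of a path from $i$ to $j$ traversed once, with attached trees traversed twice.

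For these groups, write $Y_e^2=\mathbb EY_e^2+(Y_e^2-\mathbb EY_e^2)$ on each doubled edge, and expand. A centered factor on such an edge moves its endpoint farther from the path from $v_2$ to $v_1$. Those terms are again $O(\sigma^{-1/2})$ entrywise.

In the remaining term, we sum over the nodes of the attached trees. The number of choices depends only on the pattern and the types. So this term is a bounded multiple of $\sigma^{1-\ell}\Xi$, where $\ell$ is the length of the path. For $\ell\ge2$, it is negligible by Lemma 6.

For $\ell=1$, the walk tours a tree at $i$, crosses to $j$, and tours a tree at $j$. The limiting total weights of these tours obey the recursion (3), so they are the moments of $\mu_a$ and $\mu_b$. These terms sum to $(x_{ab}\Gamma_{ab}^{(k)}+o(1))Y_{ij}$. ∎

Now put $H_\nu=x^\nu\circ Y/\sigma$. By (F1), $\|H_\nu\|\le R$ w.h.p. Hence $Z_0=\kappa\sigma\sum_\nu c_\nu\phi^\nu(H_\nu)$ has norm at most $\kappa\sigma$. The blocks of $Y$ with $\theta_{aa}=0$ have norm $o(\sigma)$, again by (F1).

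By Lemmas 3 and 7, $Z_0-Y$ is the sum of a matrix with entries at most $\delta+o(1)$ in absolute value and a matrix of norm $o(\sigma)$. Subtracting the latter from $Z_0$ gives the required $Z$. This proves Theorem 4. ∎

### 7.5. The Final Step

For the second statement of Theorem 2, apply Lemma 2 with $t_0=\kappa\sigma$, where $\kappa$ has its original value. If $nq=\Omega(\log^2n)$, then $t_0=\Omega(\log n)$. If $nq=o(\log^2n)$, then $\max\rho_{ij}\le n^{-1/2}$. So the lemma applies, and $\tau\ge t_0$ w.h.p. by (6). Theorem 4 provides a matrix $Z$ of norm at most $(1+\epsilon/2)\tau$. This one matrix serves for all $t$ with $(1+\epsilon)\tau\le t<D$.

For the second statement of Theorem 3, take $Z=Y$ and $t_0=(2+\epsilon)\sqrt d+\epsilon\log n$. Some node shares no cluster with at least $n/2$ others, so $nq\le2d=O(t_0^2)$. By (F1), $\|Y\|\le(1-\epsilon')t_0$ w.h.p. for some constant $\epsilon'>0$. Lemma 2 applies again. ∎

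## 8. PROOFS FOR FAILURE

The next two lemmas give the first statements of Theorems 2 and 3.

**Lemma 8.** *If $(L^0,S^0)$ is optimal, then $\sqrt\Delta\le t\le D$.*

*Proof.* Take $W$ from Lemma 1. By (4), $|W_{ij}|\ge1$ at every error. So some row of $W$ has Euclidean norm at least $\sqrt\Delta$, and $t\ge\sqrt\Delta$.

For $i\in\mathcal C_l$, sum (4) over $j\in\mathcal C_l$. The left side vanishes, because $W=PWP$. This gives $0\ge2f_i-n_l+t$, and hence $t\le D$. ∎

**Lemma 9.** *Under sparse noise, w.h.p. Program 1 fails for all $t\le(1-\epsilon)\kappa\sqrt{nq}$.*

*Proof.* If $nq$ stays bounded, then $\Delta\to\infty$ in probability by Section 7.4.1, and Lemma 8 applies. So assume $nq\to\infty$.

Let $x$ attain the maximum in (2). Since $N$ is homogeneous and depends only on the numbers $x_{ab}^2$, we may take $0\le x_{ab}\le1$. If $\alpha_0=0$, extend $x$ by zero to $V_0$. Let $E$ be $x\circ s\circ F$ with the entries inside small clusters set to zero. Then $(L^0+E,S^0-E)$ is feasible. By Chebyshev's inequality, w.h.p.
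$$\|S^0\|_1-\|S^0-E\|_1=\|E\|_1=\big(\kappa N(x)+o(1)\big)n^2q .$$

Refill the blocks of the small clusters with independent errors of probability $q$ and weight $x_{00}$, and center all the entries. This changes $E$ by a matrix whose squared Frobenius norm has mean $o(n^2q)$. The nuclear norm of the change is therefore $o(n\sqrt{nq})$ w.h.p. After division by $\sqrt{nq}$, the new matrix satisfies (F5). Hence
$$\|E\|_\star=\big(N(x)+o(1)\big)n\sqrt{nq}.$$

Moving to $(L^0+E,S^0-E)$ changes $t$ times the objective by at most $t\|E\|_\star-\|E\|_1$. This is negative for all $t\le(1-\epsilon)\kappa\sqrt{nq}$. ∎

It remains to deduce Theorem 1. If $D\le(1-\epsilon)\tau$, then every $t$ satisfies $t>D$ or $t\le(1-\epsilon)\tau$, so the program fails. If $D\ge(1+\epsilon)\tau$, apply Theorem 2 with $\epsilon/2$.

For the last assertion, put $\mathrm{ED}_l=n_l(2p_l-1)\ge2c_0n_l$. By Hoeffding's inequality, w.h.p.
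$$|n_l-2f_i-\mathrm{ED}_l|\le C\sqrt{\mathrm{ED}_l\log n}\qquad\text{for all }l\text{ and all }i\in\mathcal C_l .$$
If $nq/\log^2n\to\infty$, then $\tau/\log n\to\infty$. Each hypothesis on $\mathrm{ED}_{\min}$ then implies the corresponding hypothesis on $D$, with $3\epsilon/4$ in place of $\epsilon$, and the same argument applies. ∎
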